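# OPTIMAL POLYNOMIAL-TIME RATES IN A SPARSE PROPORTIONAL ADDITIVE MODEL, UNDER THE BIPARTITE PLANTED CLIQUE CONJECTURE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that $q$ of the $d$ components of an additive model are unknown multiples of one unknown function of Sobolev smoothness $s>1/2$, and that the others vanish. Assume independent observations, Gaussian errors, bounded total Sobolev norm, a well-conditioned sub-Gaussian design, and $d$ at most polynomial in the sample size $n$. Up to logarithmic factors, the minimax squared error is $r_n=n^{-2s/(2s+1)}+q/n$, and a polynomial-time backfitting estimator attains $r_n+t_n$, where $t_n=\{\min(q,\sqrt d)/n\}^{4s/(4s+1)}$. The same estimator attains $r_n$ once the signal variance exceeds $t_n$ by a logarithmic factor. If $q$ and $d$ are powers of $n$ and the bipartite planted clique conjecture holds, no polynomial-time estimator improves the exponent of $r_n+t_n$. The lower bound uses unknown design densities that converge uniformly to one. It holds for the known uniform design when $t_n=O(n^{-1/2})$. Without proportionality there is no such gap.

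*Key words and phrases:* Average-case reduction, backfitting, computational lower bound, minimax rate, planted clique, proportional additive model, sparsity.

## 1. Introduction

A response often depends on many variables that act in the same way but with different strengths. In the nonparametric GARCH model of Hafner (1998), for instance, every past return enters the volatility through one curve. Yang (2002) isolated the regression form of this idea, the proportional additive model (PAM)

$$Y=m(\mathbf X)+\epsilon,\qquad m(\mathbf x)=\mu+c_1g(x_1)+\cdots+c_dg(x_d),\tag{1.1}$$

written here with an intercept. He proposed a cheap pilot estimator with a suboptimal rate, followed by backfitting, in order to obtain univariate accuracy at little computing cost. Related estimators were studied by Carroll, Härdle and Mammen (2002) and Linton and Mammen (2005). In all this work the coefficients are determined by a parameter of fixed dimension.

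This paper asks whether accuracy and cheap computing remain compatible when there are many variables and the coefficients must be learned. Let $\mathbf c=(c_1,\dots,c_d)'$ have length at most one and at most $q$ nonzero entries, in unknown positions. Let $g$ lie in a Sobolev ball of order $s>1/2$. The answer involves two quantities,

$$r_n=n^{-2s/(2s+1)}+\frac qn,\qquad t_n=\Big(\frac{\bar q}{n}\Big)^{4s/(4s+1)},\quad \bar q=\min(q,\sqrt d).\tag{1.2}$$

The first is the cost of estimating one curve and $q$ numbers. The second is the squared detection rate of Ingster (1982) at sample size $n/\bar q$.

For ordinary additive models with well-conditioned designs, computing is no obstacle. Stone (1985) obtained the univariate rate for fixed $d$. Koltchinskii and Yuan (2010) and Raskutti, Wainwright and Yu (2012) treated sparse models by convex programming, and the latter proved minimax optimality. Unknown dependent designs were studied by Ferrere, Gamboa and Loubes (2026), and detection by Kotekal and Gao (2023). Computational barriers in regression are known for ill-conditioned designs (Zhang, Wainwright and Jordan (2014)), for mixtures and contamination (Brennan and Bresler (2020)), and for statistical query algorithms with unknown projection directions (Oko, Song, Suzuki and Wu (2024)). None of these features is present here.

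The basis coefficients of (1.1) form a row-sparse matrix of rank one, and the closest earlier work concerns such matrices. Oymak, Jalali, Fazel, Eldar and Hassibi (2015) showed that combining the usual convex penalties does not exploit both structures. Lee, Wu and Bresler (2018) obtained nearly optimal recovery from Gaussian measurements for signals with dominant entries. Yang, Ma and Buja (2016) denoised a directly observed sparse low-rank matrix under a signal strength condition. Berthet and Rigollet (2013) and Ma and Wu (2015) derived barriers for sparse matrix problems from planted clique. These results do not determine the best polynomial-time rate in (1.1).

We determine its exponent for independent observations with Gaussian errors and a well-conditioned sub-Gaussian design, when $q$ and $d$ are powers of $n$. Ignoring logarithms, the results are as follows.

1. The minimax rate is $r_n$.
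2. A polynomial-time estimator attains $r_n+t_n$ always, and $r_n$ whenever $\mathrm{Var}\,m(\mathbf X)$ exceeds $t_n$.
3. Under the bipartite planted clique conjecture, no polynomial-time estimator improves on $r_n+t_n$ by a power of $n$.

For $d\ge q^2$, the two rates separate once $q$ exceeds $n^{1/(4s+2)}$, so the gap appears even when $d$ is far smaller than $n$. The main step in the third result converts a bipartite graph into a nonparametric regression sample. The responses are drawn first, and the covariates are then drawn by rejection sampling.

Section 2 gives the setting and the minimax rate. Section 3 constructs the fast estimators, and Section 4 states the computational lower bounds. Implementation and examples are in Section 5. The assumptions and proofs are collected in the Appendix.

## 2. Estimation When Computing Time is Unlimited

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent observations from (1.1), with $\mathbf X\in[0,1]^d$. Assumption A1 specifies standard normal errors and the ranges of $\mathbf c$ and $g$. Assumption A2 gives additive functions of $\mathbf X$ the variances and tail bounds they would have under independence, up to a constant $\kappa$. The design is otherwise unknown, and its density need not be smooth. Assumption A3 bounds $d$ by a power of $n$.

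An estimator $\widehat m$ can be any function on $[0,1]^d$, and its loss is

$$L(\widehat m)=\int(\widehat m-m)^2\,dP_{\mathbf X}.$$

Put $\ell=\log n$. "With high probability" means with probability tending to one, uniformly over A1-A3.

Let $\phi_l(x)=\sqrt2\cos(\pi lx)$, $l\ge1$. For a matrix $\Theta$ with $d$ rows, define

$$f_\Theta(\mathbf x)=\sum_{\alpha,l}\Theta_{\alpha l}\phi_l(x_\alpha),\qquad \mathcal E=\Big\{\Theta:\sum_{\alpha,l}l^{2s}\Theta_{\alpha l}^2\le1\Big\}.$$

Matrices are padded with zero columns when necessary. If $g=\sum_l\theta_l\phi_l$, then $m=\mu+f_B$ with $B=\mathbf c\boldsymbol\theta'\in\mathcal E$.

Set $J=\lceil2\kappa^2\ell\rceil$, and form $4J+2$ disjoint batches of $N=\lfloor n/(8J+4)\rfloor$ pairs of observations. Within a batch, the intercept is removed by differencing:

$$R_i(\Theta)=2^{-1/2}\{Y_{2i}-f_\Theta(\mathbf X_{2i})-Y_{2i-1}+f_\Theta(\mathbf X_{2i-1})\},\qquad i=1,\dots,N.$$

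To *select* from a finite set $\mathcal N\subset\mathcal E$ means the following. On one unused batch, find the minimizer $\widehat\Theta$ of $\sum_iR_i^2(\Theta)$ over $\mathcal N$. On another, compute the mean $\widehat\mu$ of $Y-f_{\widehat\Theta}(\mathbf X)$. Return $\widehat\mu+f_{\widehat\Theta}$.

Let $k_0=\lceil n^{1/(2s+1)}\rceil$. Define $\widehat m_0$ by selecting from a minimal $1/n$-net, in Frobenius norm, of the $d\times k_0$ matrices $\mathbf c\boldsymbol\theta'$ allowed by A1.

**Theorem 1.** *Under assumptions* A1-A3, $L(\widehat m_0)\le\ell^4r_n$ *with high probability. Conversely, there is a constant* $c_0>0$ *such that, for the uniform design, every estimator satisfies* $\sup_mP\{L(\widehat m)\ge c_0r_n\}\ge1/8$.

This theorem follows from standard arguments and serves as the benchmark. Its estimator searches over all supports of size $q$.

## 3. Estimation in Polynomial Time

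Given a current $d\times k$ estimate $\Theta\in\mathcal E$ and an unused batch, one simultaneous backfitting step is

$$G=\Theta+\frac1{\kappa N}\sum_{i=1}^NR_i(\Theta)\Phi_i,\qquad \Phi_i=2^{-1/2}\{\phi_l(X_{2i,\alpha})-\phi_l(X_{2i-1,\alpha})\}_{\alpha\le d,\,l\le k}.\tag{3.1}$$

Two shrinkage maps are used to remove noise from $G$. The map $\mathcal S_\lambda$ replaces each singular value $x$ by $(x-\lambda)_+$. The map $\mathcal R_\lambda$ does the same to the length of each row. Put

$$\nu=\ell^4/n,\qquad M=\lceil12\kappa^4\rceil,\qquad k_1=\min\{k_0,\lceil(n/\bar q)^{2/(4s+1)}\rceil\}.$$

The pilot estimator uses $k=k_1$ and starts from $\Theta=0$. Each iteration computes three versions $G_1,G_2,G_3$ of (3.1) from three unused batches, and then forms a matrix $D$.

* If $q\le\sqrt d$, let $P$ be the coordinate projection onto the rows with the $\min\{(M+1)q,d\}$ largest diagonal entries of $G_1G_2'$. Set
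$$D=\mathcal S_\lambda(PG_3),\qquad\lambda^2=\{(M+1)q+k\}\nu.\tag{3.2}$$
* If $q>\sqrt d$, let $Q$ project onto the eigenvectors of $G_1'G_2+G_2'G_1$ with the $\min(M,k)$ largest eigenvalues. Set
$$D=\mathcal R_\lambda(G_3Q),\qquad\lambda^2=(M+1)\nu.\tag{3.3}$$

The new $\Theta$ is the Frobenius projection of $D$ onto $\mathcal E$. Denote the result of $J$ iterations by $\Theta^{(1)}$.

**Theorem 2.** *Under assumptions* A1-A3, *there is a constant* $C$ *such that* $\|\Theta^{(1)}-B\|_F^2\le C\ell^4(r_n+t_n)$ *with high probability.*

The screening in (3.2) is in the spirit of Johnstone and Lu (2009). The screening in (3.3) uses the fact that the shorter singular vector of a rectangular matrix is the easier one to find (Cai and Zhang (2018)). Keeping a constant multiple of the necessary rows or directions permits any fixed condition number, as in Jain, Tewari and Kar (2014).

The pilot can be improved by further backfitting. Take $k=k_0$ and start from $\Theta^{(1)}$. At each iteration, let $u,v$ be leading left and right unit singular vectors of the current $\Theta$. Compute $G$ from an unused batch, and project

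$$D=\mathcal R_\lambda(Gvv')+uu'G(I-vv'),\qquad\lambda^2=2\nu,\tag{3.4}$$

onto $\mathcal E$. The first term updates the coefficients and the second updates the curve. Similar tangent space steps appear in Eisenmann, Krahmer, Pfeffer and Uschmajew (2023). Let $\Theta^{(2)}$ be the result of $J$ iterations, and define $\widehat m_1$ by selecting from $\{\Theta^{(1)},\Theta^{(2)}\}$.

**Theorem 3.** *Under assumptions* A1-A3, *the polynomial-time estimator* $\widehat m_1$ *satisfies, with high probability,*

$$L(\widehat m_1)\le\begin{cases}\ell^7r_n&\text{if }\ \mathrm{Var}\,m(\mathbf X)\ge\ell^5t_n,\\ \ell^7(r_n+t_n)&\text{in all cases.}\end{cases}$$

Above the threshold, $\widehat m_1$ has the rate of an oracle that knows the relevant variables, up to logarithms. No lower bound on individual coefficients is needed.

## 4. Lower Bounds for Fast Estimators

From now on let $q=\lceil n^a\rceil$ and $d=\lceil n^b\rceil$, with $0<a<1$ and $b\ge a$. Put

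$$\bar a=\min(a,b/2),\qquad\tau_0=\min\Big(\frac{2s}{2s+1},1-a\Big),\qquad\tau_*=\frac{4s(1-\bar a)}{4s+1}.$$

Then $r_n\asymp n^{-\tau_0}$ and $t_n\asymp n^{-\tau_*}$. If $\bar a\le1/(4s+2)$, then $\tau_*\ge\tau_0$, and $\widehat m_1$ is already minimax up to logarithms.

An estimator is *polynomial-time* if a randomized algorithm computes it, and evaluates it at any given point, in a number of operations polynomial in $n$. Real arithmetic, elementary functions, and uniform or normal draws count as single operations, both for estimators and for the tests below.

**Conjecture BPC.** *Let each of* $d,k,q_1,k_2$ *have the form* $\lceil n^x\rceil$, *with its own fixed exponent* $x>0$. *Suppose* $q_1=o(\sqrt d)$ *and* $k_2=o(\sqrt k)$. *Under the null hypothesis, one observes a* $d\times k$ *matrix of independent fair bits. Under the alternative, a uniformly chosen* $q_1\times k_2$ *submatrix is overwritten with ones. No polynomial-time test has both error probabilities tending to zero.*

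This is a special case of the bipartite planted clique conjecture of Brennan and Bresler (2020). We use it with unequal side lengths, and do not claim that it follows from the ordinary planted clique conjecture.

**Theorem 4.** *Assume Conjecture* BPC, *and let* $\bar a>1/(4s+2)$ *and* $\tau_*<\tau<1$. *Consider the models satisfying* A1 *whose regression function and design density* $p$ *obey*

$$\tfrac12n^{-\tau}\le\mathrm{Var}\,m(\mathbf X)\le2n^{-\tau},\qquad\sup_{\mathbf x}|p(\mathbf x)-1|\le\ell^4n^{-\tau}.$$

*No polynomial-time estimator has* $n^\tau L(\widehat m)\to0$ *in probability uniformly over these models. If* $\tau>1/2$, *the conclusion holds with* $p\equiv1$.

The estimator in Theorem 4 need not be additive, sparse or proportional. Suppose the signal variance is $n^{-\tau}$ with $\tau_*<\tau<\tau_0$. Exhaustive search then recovers $m$ with vanishing relative error, while under the conjecture no fast method does so uniformly.

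Say that an estimator *attains the exponent* $\tau$ if $L(\widehat m)\le n^{-\tau}$ with high probability.

**Corollary 1.** *Under* A1-A3, *with* $q,d$ *as above, the supremum of the attainable exponents is* $\tau_0$. *If Conjecture* BPC *holds, the supremum over polynomial-time estimators is*

$$\min\Big\{\frac{2s}{2s+1},\ 1-a,\ \frac{4s\{1-\min(a,b/2)\}}{4s+1}\Big\}.\tag{4.1}$$

*Both statements also hold for the known uniform design if* $\bar a\le(4s-1)/(8s)$.

For the known uniform design with larger $\bar a$, the reduction does not establish (4.1). The next result covers that design throughout and needs no conjecture, but it concerns detection by a restricted class of statistics. The screening statistics of Section 3 are sums over pairs of differenced observations. Sums over much larger subsets, with arbitrary kernels, do not lower the threshold.

**Theorem 5.** *Let the design be uniform,* $\bar a>1/(4s+2)$ *and* $\tau_*<\tau<1$. *There are* $\eta>0$ *and priors on regression functions satisfying* A1, *all with variance* $n^{-\tau}$ *and a common marginal law of* $Y$, *for which*

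$$\sup_T\frac{|E_1T-E_0T|}{(\mathrm{Var}_0T)^{1/2}}\to0.$$

*Here* $E_1$ *refers to the mixture over the prior, and* $E_0$ *to independent* $\mathbf X$ *and* $Y$ *with the same marginals. The supremum is over nonconstant sums* $T$ *of square integrable functions of at most* $n^\eta$ *observations each.*

This is a samplewise low-degree bound in the sense of Brennan, Bresler, Hopkins, Li and Schramm (2021).

## 5. Implementation and Examples

Computing all the matrices (3.1) takes $O(ndk_0)$ operations. Each of the $O(\log n)$ iterations adds one singular value or eigenvalue decomposition and one projection onto $\mathcal E$. The projection multiplies column $l$ by $(1+\zeta l^{2s})^{-1}$, where $\zeta\ge0$ is found by a scalar search.

The values of $q$ and $s$ need not be known, provided a bound $s_0\in(1/2,s]$ is available. Define $\mathcal E$ with $s_0$, run both stages for all dyadic $q\le 2n$ and $k_1\le k_0\le\sqrt n$, and select among the results. The proofs use only that $\mathcal E$ is an ellipsoid of order above $1/2$ containing $B$. Lemma A.2 then gives Theorem 3 for this version. The constants $M$ and $J$ are chosen for the proofs, and no claim is made about performance in small samples.

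For comparison, drop proportionality and let $B\in\mathcal E$ be any matrix with at most $q$ nonzero rows. The minimax rate becomes $(q/n)^{2s/(2s+1)}$ up to logarithms, and it is attained in polynomial time (Remark A.1). The table lists some exponents. Where the fifth column is below the fourth, its optimality rests on Conjecture BPC. All rows are valid for the known uniform design.

| $s$ | $q$ | $d$ | PAM, any estimator | PAM, polynomial time | No proportionality |
|---|---|---|---|---|---|
| 1 | $n^{1/3}$ | $n^{1/3}$ | 2/3 | 2/3 | 4/9 |
| 1 | $n^{1/3}$ | $n^{1/2}$ | 2/3 | 3/5 | 4/9 |
| 1 | $n^{1/3}$ | $\ge n^{2/3}$ | 2/3 | 8/15 | 4/9 |
| 2 | $n^{1/5}$ | $\ge n^{2/5}$ | 4/5 | 32/45 | 16/25 |

In each row, exhaustive search attains the univariate exponent. The first three rows differ only in the number of irrelevant variables. These cost a logarithm in the minimax rate, but a power of $n$ for fast estimators. In every row, fast estimators still gain a power of $n$ from proportionality.

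## Appendix

The assumptions are as follows.

**A1:** *The observations are i.i.d. from* (1.1), *with* $\epsilon\sim N(0,1)$ *independent of* $\mathbf X$ *and* $\mu\in R$. *For a fixed* $s>1/2$, $g=\sum_{l\ge1}\theta_l\phi_l$ *with* $\sum l^{2s}\theta_l^2\le1$. *The vector* $\mathbf c$ *has* $\|\mathbf c\|\le1$ *and at most* $q$ *nonzero entries.*

**A2:** *There is a fixed known* $\kappa\ge8$ *such that, for all bounded* $f_1,\dots,f_d$ *with* $\int_0^1f_\alpha=0$, *the sum* $F=\sum f_\alpha(X_\alpha)$ *satisfies, for all* $x>0$,

$$\kappa^{-1}\sum_\alpha\int f_\alpha^2\le\mathrm{Var}\,F\le\kappa\sum_\alpha\int f_\alpha^2,\qquad P(|F-EF|>x)\le\kappa\exp\Big(-\frac{x^2}{\kappa\sum_\alpha\|f_\alpha\|_\infty^2}\Big).$$

**A3:** $q\le\min(n,d)$, *and* $d\le n^{C_0}$ *for a fixed* $C_0$.

Assumption A2 holds for some $\kappa$ if the covariates form independent blocks of bounded size, with block densities uniformly bounded above and away from zero. It holds with $\kappa=8$ for every joint density between $1/2$ and $2$. In that case the variance bounds follow by comparison with the uniform law. With $\sigma^2=\sum\|f_\alpha\|_\infty^2$, one has $|EF|\le\sqrt2\sigma$, and Hoeffding's inequality bounds the tail by $4\exp\{-x^2/(8\sigma^2)\}$.

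Throughout, $n$ is large, and $C,c$ are positive constants that do not depend on $n$ or on the model. A quantity is *negligible* if it is $O(n^{-x})$ for every $x$. The unmarked norm of a matrix is its operator norm.

For $\Theta\in\mathcal E$, the components of $f_\Theta$ satisfy $\sum_\alpha\|f_\alpha\|_\infty^2\le2\sum_l l^{-2s}$. Hence $R_i(\Theta)$ is sub-Gaussian, uniformly over $\mathcal E$.

Define the operator $\Sigma$ by $\langle\Theta,\Sigma\Theta^*\rangle=\mathrm{Cov}\{f_\Theta(\mathbf X),f_{\Theta^*}(\mathbf X)\}$. By A2, its spectrum lies in $[\kappa^{-1},\kappa]$. Let $B_k$ consist of the first $k$ columns of $B$, and put $\delta=\kappa^{-2}$. Conditionally on $\Theta$, decompose (3.1) as

$$G=\bar G+\Xi,\qquad\bar G=EG=B_k+\Delta.$$

The matrix $\Delta$ consists of the first $k$ columns of $(I-\Sigma/\kappa)(\Theta-B)$. Therefore

$$\|\Delta\|_F\le(1-\delta)\|\Theta-B\|_F,\qquad\|B-B_k\|_F\le k^{-s}.\tag{A.1}$$

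**Lemma A.1.** *Let* $k\le\sqrt n$. *Fix a* $d\times k$ *matrix* $\Theta\in\mathcal E$ *and orthogonal projections* $P,Q$ *of ranks* $i,j$. *Then* $\|P\Xi Q\|^2\le(i+j)\nu$, *except with a probability that is negligible uniformly in* $\Theta,P,Q$.

**Proof.** Write $P=UU'$ and $Q=VV'$, where $U,V$ have orthonormal columns. Consider one summand $Z=RU'\Phi V$. By A2, $R$ and all entries of $U'\Phi$ are uniformly sub-Gaussian.

Replace $Z$ by zero unless all these variables are at most $C\sqrt\ell$ in absolute value, and call the result $\bar Z$. For large $C$, the probability that any summand changes is below any prescribed power of $1/n$. The same is true of $\|EZ-E\bar Z\|$, by the Cauchy-Schwarz inequality and $E\|Z\|^2\le Cdk$.

For unit vectors $u,v$, one has $E(u'\Phi v)^2\le\kappa$. Thus

$$\|\bar Z\|\le C\ell\sqrt{ik},\qquad\|E\bar Z\bar Z'\|\le C\ell j,\qquad\|E\bar Z'\bar Z\|\le C\ell i.$$

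The matrix Bernstein inequality (Tropp (2012), Theorem 1.6) concerns a sum of independent centered $i\times j$ matrices of norm at most $H$. If both second moment matrices of the sum have norm at most $\sigma^2$, the sum has norm above $x$ with probability at most $(i+j)\exp\{-x^2/(2\sigma^2+2Hx/3)\}$.

Apply this to the variables $\bar Z-E\bar Z$, and recall that $N\asymp n/\ell$. Outside an event whose probability is any prescribed power of $1/n$,

$$\|P\Xi Q\|^2\le C\ell^3(i+j)/n+C\ell^6ik/n^2=o\{(i+j)\nu\}.\qquad\square$$

Below, the lemma is applied a polynomial number of times, with $\Theta,P,Q$ always independent of the batch concerned. With high probability, all the resulting bounds hold together.

**Lemma A.2.** *If* $\mathcal N\subset\mathcal E$ *is independent of the two batches used for selection, the selected estimator satisfies, with high probability,*

$$L(\widehat m)\le C\ell^2\Big\{\min_{\Theta\in\mathcal N}\|\Theta-B\|_F^2+\frac{\log(n|\mathcal N|)}n\Big\}.$$

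**Proof.** Write $R_i(\Theta)=e_i+h_i$, where $e_i$ is the differenced error. It is standard normal and independent of $h_i$. Put $v(\Theta)=Eh_i^2\le\kappa\|\Theta-B\|_F^2$. Selection minimizes $W(\Theta)=\sum_i(h_i^2+2e_ih_i)$.

Suppose $v(\Theta)\ge1/n$. Sub-Gaussianity gives $Eh_i^21(h_i^2>C\ell)\le v(\Theta)/2$. Also, $1-e^{-x/8}\ge cx/\ell$ on $[0,C\ell]$. Hence

$$E\exp\{-W(\Theta)/4\}=\{E\exp(-h_1^2/8)\}^N\le\exp\{-cNv(\Theta)/\ell\}.$$

By Markov's inequality and a union bound, with probability at least $1-1/n$, all such $\Theta\in\mathcal N$ satisfy

$$W(\Theta)/4\ge cNv(\Theta)/\ell-\log(n|\mathcal N|).$$

Let $\Theta^\circ$ be the element of $\mathcal N$ closest to $B$. With probability at least $1-2/\ell$, it satisfies $\sum h_i^2\le\ell Nv(\Theta^\circ)$ and $\sum e_ih_i\le(\ell\sum h_i^2)^{1/2}$. Then $W(\Theta^\circ)\le2\ell Nv(\Theta^\circ)+\ell$. Comparing the two bounds gives the claimed inequality for $v(\widehat\Theta)$.

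Finally, $L(\widehat m)$ is $v(\widehat\Theta)$ plus the squared deviation of $\widehat\mu$ from its conditional mean. By Chebyshev's inequality, the latter is at most $C\ell^2/n$ with high probability. $\square$

**Lemma A.3.** *The maps* $\mathcal S_\lambda$, $\mathcal R_\lambda$ *and the projection onto* $\mathcal E$ *are 1-Lipschitz in Frobenius norm. Moreover:*

(i) *If* $A$ *has rank at most one and* $\|Z\|\le\lambda$, *then* $\|\mathcal S_\lambda(A+Z)-A\|_F\le3\lambda$.

(ii) *If* $A$ *has at most* $q$ *nonzero rows and every row of* $Z$ *has length at most* $\lambda$, *then* $\|\mathcal R_\lambda(A+Z)-A\|_F\le2\lambda\sqrt q$.

**Proof.** The three maps are proximal maps of convex functions. In (i), the second singular value of $A+Z$ is at most $\lambda$. The error therefore has rank at most two, and its operator norm is at most $2\lambda$. In (ii), zero rows of $A$ are mapped to zero, and each other row has error at most $2\lambda$. $\square$

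**Proof of Theorem 1.** The net has $\log|\mathcal N|\le C(q+k_0)\ell$ and contains a point within $k_0^{-s}+1/n$ of $B$. Lemma A.2 gives $L(\widehat m_0)\le C\ell^3r_n$.

For the lower bound, take a small constant $\omega\le1/2$. Consider two hypercubes allowed by A1:

* $\mathbf c=(1,0,\dots,0)'$ and $\boldsymbol\theta\in\{\pm\omega n^{-1/2}\}^{k_0}$;
* $g=\phi_1$ and $\mathbf c\in\{\pm\omega n^{-1/2}\}^q\times\{0\}^{d-q}$.

Let $j$ be the dimension of either cube. Neighbouring vertices have Kullback-Leibler divergence $2\omega^2\le1/2$. By Assouad's lemma (Tsybakov (2009), Theorem 2.12), every estimator of the vertex has worst-case expected Hamming error at least $j/4$. At some vertex, the error is therefore at least $j/8$ with probability at least $1/8$.

Apply this to the vertex nearest to $\widehat m$. On that event, $L(\widehat m)\ge\omega^2j/(8n)$. Taking the larger cube completes the proof. $\square$

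**Proof of Theorem 2.** We show that each iteration satisfies

$$\|D-B_k\|_F\le(1+\delta/2)\|\Delta\|_F+C\{\nu(\bar q\sqrt k+k+q)\}^{1/2}.\tag{A.2}$$

*The case $q\le\sqrt d$.* Use the subscript $\alpha$ for rows. Lemma A.1 gives

$$|\langle\bar G_\alpha,\Xi_{j\alpha}\rangle|\le\|\bar G_\alpha\|\sqrt{2\nu}\quad(j=1,2),\qquad\|\Xi_{1\alpha}\|^2\le(k+1)\nu.$$

Applied conditionally on $\Xi_1$, it also gives $|\langle\Xi_{1\alpha},\Xi_{2\alpha}\rangle|\le\|\Xi_{1\alpha}\|\sqrt{2\nu}$. Hence, for all $\alpha$,

$$\big|(G_1G_2')_{\alpha\alpha}-\|\bar G_\alpha\|^2\big|\le\tfrac12\|\bar G_\alpha\|^2+\zeta,\qquad\zeta=C\nu\sqrt k.\tag{A.3}$$

If some row is discarded, at least $Mq$ retained rows lie outside the support of $\mathbf c$. On these rows $\bar G_\alpha=\Delta_\alpha$, so one of them has $\|\bar G_\alpha\|^2\le\|\Delta\|_F^2/(Mq)$. By (A.3), every discarded row then has

$$\|\bar G_\alpha\|^2\le3\|\Delta\|_F^2/(Mq)+4\zeta.$$

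Summing over the discarded rows in the support gives

$$\|(I-P)B_k\|_F\le\|(I-P)\Delta\|_F+w,\qquad w^2=3\|\Delta\|_F^2/M+4q\zeta.$$

This is trivially true if no row is discarded.

The projection $P$ is independent of the third batch, so $\|P\Xi_3\|\le\lambda$. Lemma A.3 gives $\|D-PB_k\|_F\le\|P\Delta\|_F+3\lambda$. Since $D=PD$, the two errors are orthogonal. The triangle inequality in $R^2$ yields

$$\|D-B_k\|_F\le\|\Delta\|_F+3\lambda+w.$$

As $\sqrt{3/M}\le\delta/2$, this proves (A.2).

*The case $q>\sqrt d$.* Let $P_0$ and $P_1$ project onto the column spaces of $\bar G$ and $\Xi_1$. Both have rank at most $k$. By Lemma A.1, the squared norms of $P_0\Xi_1$, $P_0\Xi_2$ and $P_1\Xi_2$ are at most $2k\nu$, and $\|\Xi_1\|^2\le(d+k)\nu$.

Put $H=(G_1'G_2+G_2'G_1)/2$. For every unit vector $v$,

$$\big|v'Hv-\|\bar Gv\|^2\big|\le2\|\bar Gv\|\sqrt{2k\nu}+\nu\sqrt{2k(d+k)}\le\tfrac12\|\bar Gv\|^2+\zeta,\tag{A.4}$$

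where now $\zeta=C\nu(\sqrt{dk}+k)$.

Suppose $k>M$. Since $B_k$ has rank at most one, the $(M+1)$st singular value of $\bar G$ is at most $\|\Delta\|_F/\sqrt M$. By (A.4), the $(M+1)$st eigenvalue of $H$ is at most $3\|\Delta\|_F^2/(2M)+\zeta$. Applying (A.4) again, to vectors with $Qv=0$, gives

$$\|\bar G(I-Q)\|^2\le w^2,\qquad w^2=3\|\Delta\|_F^2/M+4\zeta.$$

This also holds if $k\le M$, when $Q=I$. The operator and Frobenius norms agree on matrices of rank one, so

$$\|B_k(I-Q)\|_F\le\|\Delta(I-Q)\|_F+w.$$

By Lemma A.1, every row of $\Xi_3Q$ has length at most $\lambda$. Lemma A.3 gives $\|D-B_kQ\|_F\le\|\Delta Q\|_F+2\lambda\sqrt q$. Since $D=DQ$, (A.2) follows as in the first case.

*Iteration.* The choice $k=k_1$ ensures that $k^{-2s}+(\bar q\sqrt k+k+q)/n\le C(r_n+t_n)$. By (A.1) and (A.2), the next iterate $\Theta^+$ satisfies

$$\|\Theta^+-B\|_F\le(1-\delta/2)\|\Theta-B\|_F+C\ell^2(r_n+t_n)^{1/2}.$$

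The initial error is at most one, and $(1-\delta/2)^J\le1/n$. Summing the geometric series proves the theorem. $\square$

**Proof of Theorem 3.** The general bound follows from Theorem 2 and Lemma A.2. So does the sharper bound when $t_n\le r_n$. Suppose then that $t_n>r_n$ and $\mathrm{Var}\,m(\mathbf X)\ge\ell^5t_n$. Then $\|B\|_F^2\ge\ell^5t_n/\kappa$, and by Theorem 2 the starting point of the second stage satisfies

$$x:=\|\Theta-B\|_F\le\delta\|B\|_F/16.\tag{A.5}$$

Consider any iterate satisfying (A.5). It has only $k=k_0$ columns, so $\|\Theta-B_k\|_F\le x$ and $\|B_k\|_F\ge\|B\|_F-x\ge\|B\|_F/2$.

The best rank one approximation of $\Theta$ is a multiple of $uv'$ and lies within $2x$ of $B_k$. Hence $(I-uu')B_k$ and $B_k(I-vv')$ have Frobenius norm at most $2x$. Because $B_k$ has rank one,

$$\|(I-uu')B_k(I-vv')\|_F=\frac{\|(I-uu')B_k\|_F\,\|B_k(I-vv')\|_F}{\|B_k\|_F}\le\frac{8x^2}{\|B\|_F}\le\frac{\delta x}2.$$

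The map $G\mapsto D$ in (3.4) is 1-Lipschitz, since its two terms act on orthogonal subspaces. Removing $\Delta$ from $G$ therefore changes $D$ by at most $\|\Delta\|_F$. By Lemma A.1, all entries of $\Xi v$ are at most $\lambda$ in absolute value, and $\|u'\Xi\|^2\le(k+1)\nu$. Lemma A.3(ii) now gives

$$\|D-B_k\|_F\le\|\Delta\|_F+2\lambda\sqrt q+\sqrt{(k+1)\nu}+\delta x/2.$$

With (A.1), this yields $\|\Theta^+-B\|_F\le(1-\delta/2)x+C\ell^2\sqrt{r_n}$. The last term is $o(\|B\|_F)$, so (A.5) is preserved. After $J$ iterations, $\|\Theta^{(2)}-B\|_F^2\le C\ell^4r_n$. Lemma A.2 completes the proof. $\square$

**Remark A.1.** Neither (A.1) nor Lemmas A.1 and A.2 use the rank of $B$. Without proportionality, take $k=\lceil(n/q)^{1/(2s+1)}\rceil$ and $D=\mathcal R_\lambda(G)$, with $\lambda^2=(k+1)\nu$. Then $\|D-B_k\|_F\le\|\Delta\|_F+2\lambda\sqrt q$, and iteration gives the rate $(q/n)^{2s/(2s+1)}$ up to logarithms. The hypercube $\{\pm\omega n^{-1/2}\}^{q\times k}$ gives the matching lower bound, as in Theorem 1.

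**Proof of Theorem 4.** We construct a family of regression models, simulate them from a matrix of bits, and turn an estimator into a test.

*Step 1: the regression functions.* Let $z=2(1-\bar a)/(4s+1)$. Then

$$2sz=\tau_*=1-\bar a-z/2,\qquad z/2<\bar a,\qquad z<1/2,\qquad\bar a+z<1.$$

Fix $\eta>0$ with $4\eta<\tau-\tau_*$, $2\eta<\bar a-z/2$ and $\eta<z/2$. Set

$$k=\lceil n^z\rceil,\qquad q_1=\lceil n^{\bar a-\eta}\rceil,\qquad k_2=\lceil n^{z/2-\eta}\rceil,\qquad\rho=n^{-\tau}.$$

The sizes $d,k,q_1,k_2$ satisfy the conditions of Conjecture BPC, and $q_1\le q$.

Let $\psi(x)=(2x-1)\exp[-1/\{x(1-x)\}]$ on $(0,1)$, and $\psi=0$ elsewhere. This function is smooth, bounded by one, and antisymmetric about $1/2$. For a set $S$ of $q_1$ rows and a set $V$ of $k_2$ columns, put

$$h_V(x)=\omega\sum_{j\in V}\psi(kx-j+1),\qquad m(\mathbf x)=\sum_{\alpha\in S}h_V(x_\alpha).\tag{A.6}$$

Choose $\omega>0$ so that $\int m^2=q_1k_2k^{-1}\omega^2\int\psi^2=\rho$. Then $n\omega^2/k\asymp n^{\tau_*-\tau+2\eta}$ and $\omega^2/\rho\asymp n^{z/2-\bar a+2\eta}$. Consequently

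$$\omega^2\le n^{-2\eta}k/n,\qquad\omega^2\le\rho,\qquad q_1\omega^2\to0.\tag{A.7}$$

The function $m$ has the form (1.1), with $\mathbf c=q_1^{-1/2}1_S$ and $g=q_1^{1/2}h_V$. For a fixed integer $j\ge s$, integration by parts gives $\sum_l(\pi l)^{2j}\theta_l^2=\int(g^{(j)})^2\le Ck^{2j}\rho$. Hölder's inequality then gives $\sum_l l^{2s}\theta_l^2\le Ck^{2s}\rho\to0$. Thus A1 holds.

Under the uniform law, the terms of $m$ are independent, centered, and bounded by $\sqrt\rho$. Therefore

$$\int m^4\le4\rho^2,\qquad\int|m|\ge\sqrt\rho/2,\qquad\int1(m^2>\ell^4\rho)\ \text{ is negligible}.\tag{A.8}$$

The second statement follows from the first by Hölder's inequality, and the third is Bernstein's inequality.

*Step 2: from bits to normal variables.* We are given a $d\times k$ matrix of bits with planted block $S\times V$, where $S=\emptyset$ under the null hypothesis. Condition on $(S,V)$, and let $I_{\alpha j}$ indicate the block. This step uses the Gaussianization device of Ma and Wu (2015) and the cloning device of Brennan, Bresler and Huleihel (2018).

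Let $\varphi$ be the standard normal density and $\varphi_1(w)=\varphi(w-1/\ell)$. Replace each one by a draw from $\varphi_1$. Replace each zero by a draw from the density proportional to $(2\varphi-\varphi_1)_+$. The latter is sampled by rejection from $\varphi$, with acceptance rate at least $1/2$.

A planted entry produces exactly $\varphi_1$. A fair bit produces a density whose $L^1$ distance from $\varphi$ is at most

$$\int(\varphi_1-2\varphi)_+\le P\{N(1/\ell,1)>\ell\log2\},$$

which is negligible. Up to negligible total variation, we thus have independent variables $W_{\alpha j}\sim N(I_{\alpha j}/\ell,1)$.

Let $K=\lceil20n/k\rceil$. For each entry, draw independent standard normal variables $\xi_1,\dots,\xi_K$ with average $\bar\xi$. The $K$ variables $K^{-1/2}W_{\alpha j}+\xi_i-\bar\xi$ are independent $N\{I_{\alpha j}/(\ell\sqrt K),1\}$. Call them the copies of entry $(\alpha,j)$.

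*Step 3: from normal variables to a sample.* Draw $Y_1,\dots,Y_{2n}$ independently from $N\{0,1/(1-\rho)\}$. For each $i$ and $\alpha$, repeat the following until a value is accepted.

1. Draw $x$ uniformly from $[0,1]$, and let $j=\lceil kx\rceil$.
2. Take the next unused copy $w$ of entry $(\alpha,j)$, and put $t=Y_i\,\omega\ell\sqrt K\,\psi(kx-j+1)$.
3. With probability $\min\{1,\tfrac12\exp(tw-t^2/2)\}$, accept and set $X_{i\alpha}=x$.

The procedure does not require knowledge of $S$ or $V$. Writing $h_\alpha=h_V1(\alpha\in S)$, its key property is

$$E\{\exp(tw-t^2/2)\mid x,Y_i\}=\exp\{Y_ih_\alpha(x)\}.$$

The same correction for Gaussian noise in an acceptance probability was used by Ceperley and Dewing (1999).

Except with negligible probability, all $|Y_i|\le\ell$. Then $|t|\le C\ell^2n^{-\eta}$ by (A.7), so truncation at one changes the acceptance probability by a negligible amount, uniformly in $x$. Given $x$, that probability is thus $\tfrac12\exp\{Y_ih_\alpha(x)\}$ up to a negligible error. In particular, it is at least $1/3$.

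With an unlimited supply of copies, every attempt would use a fresh independent variable. Given the responses, the $X_{i\alpha}$ would then be independent. Up to negligible total variation, their densities would be proportional to $\exp\{Y_ih_\alpha(x)\}$.

The finite supply suffices. By binomial tail bounds, except with negligible probability each row needs at most $10n$ attempts, and its first $10n$ proposals visit no cell more than $K$ times. If the supply runs out, or a draw in Step 2 needs more than $n$ attempts, stop and accept the null hypothesis. The running time is then polynomial.

Up to negligible total variation, the output consists of $2n$ i.i.d. pairs. Under the null hypothesis, $\mathbf X$ is uniform and independent of $Y$. Under the alternative, completing the square shows that their joint density is

$$f_1(\mathbf x,y)=\varphi\{y-m(\mathbf x)\}\,\sqrt{1-\rho}\;e^{m^2(\mathbf x)/2}\exp\{\rho y^2/2-q_1\log Z(y)\},\tag{A.9}$$

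where $Z(y)=\int_0^1\exp\{yh_V(x)\}dx$.

*Step 4: comparison with a regression model.* Define

$$f_2(\mathbf x,y)=p(\mathbf x)\varphi\{y-m(\mathbf x)\},\qquad p\propto\exp\{\min(m^2,\ell^4\rho)/2\}.$$

Then $|p-1|\le\ell^4\rho$, so $f_2$ is one of the models in the theorem. Let $\Omega=\{|y|\le\ell,\ m^2\le\ell^4\rho\}$. By (A.8), its complement has negligible probability under $f_2$.

The same holds under $f_1$. Given $|y|\le\ell$, the terms of $m(\mathbf X)$ are independent and bounded by $\sqrt\rho$. Their sum has mean $O(\ell\rho)$ and variance at most $2\rho$, so Bernstein's inequality applies.

By antisymmetry, $Z(y)=\int\cosh(yh_V)$. For $|y|\le\ell$, Taylor expansion gives

$$q_1\log Z(y)=\rho y^2/2+O(\ell^4\omega^2\rho).$$

By (A.9), the ratio $f_1/f_2$ on $\Omega$ is a constant times $1+O(\ell^4\omega^2\rho)$. Integrating over $\Omega$ shows that the constant is itself $1+O(\ell^4\omega^2\rho)$, up to a negligible term. The squared Hellinger distance between $f_1$ and $f_2$ is therefore

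$$O(\ell^8\omega^4\rho^2)+\text{negligible}=O(\ell^8k^2/n^2)=o(1/n).$$

Hence the laws of the two samples of size $2n$ are within $o(1)$ in total variation, uniformly in $(S,V)$.

If $\tau>1/2$, the squared Hellinger distance between $p$ and the uniform density is $O(\ell^8\rho^2)=o(1/n)$. In that case $p$ can be replaced by $1$.

*Step 5: the test.* Suppose that a polynomial-time estimator has $L(\widehat m)/\rho\to0$ in probability, uniformly over the stated models. Apply it to the first $n$ simulated pairs, and compute

$$T=n^{-1/2}\sum_{i=n+1}^{2n}\mathrm{sign}\{\widehat m(\mathbf X_i)\}Y_i,$$

with $\mathrm{sign}(0)=1$. Reject the null hypothesis if $T>\ell$.

When $\mathbf X$ and $Y$ are independent, $T\sim N\{0,1/(1-\rho)\}$. Thus the type I error tends to zero.

Under $f_2$, condition on $\widehat m$. The summands are i.i.d. with second moment at most two. Since $|m|-\mathrm{sign}(\widehat m)m\le2|\widehat m-m|$, (A.8) shows that their mean is at least

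$$\sqrt\rho/4-2L(\widehat m)^{1/2}=\{1/4-o_p(1)\}\sqrt\rho.$$

As $\tau<1$, we have $\sqrt{n\rho}/\ell\to\infty$. Chebyshev's inequality and Step 4 show that the type II error also tends to zero. This contradicts Conjecture BPC. $\square$

**Proof of Corollary 1.** Theorem 1 gives the first statement. Theorem 3 shows that every exponent below $\min(\tau_0,\tau_*)$ is attained in polynomial time. This settles the case $\tau_*\ge\tau_0$.

If $\tau_*<\tau_0$, then $\bar a>1/(4s+2)$. The designs in Theorem 4 satisfy A2. A polynomial-time estimator attaining $\tau'>\tau_*$ would therefore contradict that theorem for any $\tau$ with $\tau_*<\tau<\min(\tau',1)$. Finally, $\bar a\le(4s-1)/(8s)$ is equivalent to $\tau_*\ge1/2$, and then the uniform design suffices. $\square$

**Proof of Theorem 5.** Use the functions (A.6), with $S$ and $V$ chosen independently and uniformly. The marginal density $\pi$ of $Y$ does not depend on $(S,V)$. Let $\Lambda(\mathbf x,y)=\varphi\{y-m(\mathbf x)\}/\pi(y)$. Let $\Lambda^*$ correspond to an independent choice $(S^*,V^*)$, and put $\chi=E_0(\Lambda-1)(\Lambda^*-1)$.

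The likelihood ratio of the mixture is

$$\sum_{I\subset\{1,\dots,n\}}E_{S,V}\prod_{i\in I}\{\Lambda(\mathbf X_i,Y_i)-1\}.$$

Its terms are orthogonal under $E_0$, and the term indexed by $I$ has squared norm $E\chi^{|I|}$. Terms with $|I|>n^\eta$ are orthogonal to $T$. Hence

$$\frac{(E_1T-E_0T)^2}{\mathrm{Var}_0T}\le\sum_{1\le i\le n^\eta}\frac{E|n\chi|^i}{i!}.\tag{A.10}$$

We bound $\chi$ in three steps. First, Jensen's inequality gives $\pi\ge e^{-\rho/2}\varphi$, so $E_0\Lambda^2\le e^{\rho/2}\int e^{m^2}$. By Hoeffding's inequality and $q_1\omega^2\to0$, the integral $\int e^{2m^2}$ is bounded. Using $e^{m^2}\le1+m^2e^{m^2}$, the Cauchy-Schwarz inequality and (A.8), we get

$$E_0(\Lambda-1)^2\le C\rho.$$

Second, let $j_1=|S\cap S^*|$ and $j_2=|V\cap V^*|$. Let $\varrho$ be the maximal correlation of $h_V(U)$ and $h_{V^*}(U)$, for uniform $U$. After subtracting a constant, any function $F$ of $h_V$ vanishes outside the cells in $V$, and each of those cells carries the same share of $\int F^2$. For such $F$ and $F^*$,

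$$\Big|\int FF^*\Big|\le\frac{j_2}{k_2}\|F\|_2\|F^*\|_2,\qquad\Big(\int F\Big)^2\le\frac{k_2}k\|F\|_2^2.$$

Since $k_2^2\le k$ and $k_2/k\le1/2$, it follows that $\varrho\le2(j_2+1)/k_2$.

Third, for fixed $y$, take the Hoeffding decomposition $\Lambda-1=\sum_{\emptyset\ne A\subset S}\Lambda_A$ in the variables $h_V(x_\alpha)$, and do the same for $\Lambda^*$. Terms with different index sets are orthogonal, and their norms depend only on $|A|$. Conditioning on $y$ and on all but one coordinate in $A$ gives $|E_0\Lambda_A\Lambda_A^*|\le\varrho E_0\Lambda_A^2$. Among the subsets of $S$ of any given positive size, a fraction at most $j_1/q_1$ lies in $S\cap S^*$. With (A.7), this yields

$$n|\chi|\le Cn\rho\,\frac{j_1(j_2+1)}{q_1k_2}\le Cn^{-2\eta}j_1(j_2+1).$$

The overlaps $j_1,j_2$ are independent. Since $q_1^2\le d$ and $k_2^2\le k$, each is at least $u$ with probability at most $1/u!$. Hence $Ej_1^i$ and $E(j_2+1)^i$ are at most $C\,i!$. For $i\le n^\eta$ one has $i!\le n^{\eta i}$, so the right side of (A.10) is at most $C\sum_{i\ge1}(Cn^{-\eta})^i\to0$. $\square$
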